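# Calibration of multivariate isotonic regression: a sharp rate in the plane and failure in three dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Isotonic regression is calibrated on its training sample under any partial order. We ask whether it remains calibrated on new data when the true regression function need not be monotone. For two covariates and responses in $[0,1]$, we prove that its Expected Calibration Error (ECE) is at most $C\sqrt{w_n}\,n^{-1/3}\log^4 n$ in expectation, where $w_n$ is the expected size of the largest antichain in the sample. The bound holds for every distribution and is sharp up to logarithmic factors, even for binary responses.

The result exposes a transition in the dimension. When the covariates have a bounded density on the unit square, the ECE decays polynomially. In every dimension $d\ge3$, there are bounded densities on the unit cube and binary responses for which it is at least of order $(\log n)^{-3/2}$.

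## 1 Introduction

Isotonic regression is a standard way to turn scores into calibrated forecasts (Zadrozny and Elkan, 2002). It has no tuning parameter, and each fitted value is the mean of the responses that receive it. Both properties persist when several scores are combined under the coordinatewise order, as in the post-processing of ensemble forecasts (Henzi et al., 2021).

Calibration on new data is harder to establish. If the regression function is monotone, it follows from consistency. If not, one must show that the estimator limits its own complexity. Rossellini et al. (2026) did this for a scalar covariate and a binary response. Sharpening a bound of Dimitriadis et al. (2023), they determined the largest possible number of distinct fitted values, which has order $n^{2/3}$, and deduced that the ECE is $O_p(n^{-1/6}\sqrt{\log n})$.

Their count of fitted values holds on every preorder. As they point out, their calibration theorem does not directly extend to multivariate covariates, because level sets are no longer intervals. The difficulty is already severe in the plane. For uniform covariates, the sampling error on a single level set can be of order $n^{-1/2}$, so summing over $n^{2/3}$ level sets, or even $n^{1/2}$, gives nothing.

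Our first contribution settles the bivariate problem in terms of the expected width $w_n$ of the sample. The worst-case ECE is, up to logarithmic factors,
$$
\min\bigl\{1,\ \sqrt{w_n}\;n^{-1/3}\bigr\}.
$$
The upper bound (Theorem 3) assumes only that $Y\in[0,1]$, and the lower bound (Theorem 5) uses binary responses. Calibration can therefore fail at width $n^{2/3}$, far below the width $n$ at which the estimator interpolates. The main step bounds the number of fitted levels along chains of the order (Theorem 1).

Our second contribution shows that two dimensions is the limit. A bounded covariate density guarantees a polynomial rate in the plane (Corollary 4), but guarantees no polynomial rate when $d\ge3$ (Theorem 6).

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. In proofs we assume that $n$ is large.

## 2 Degrees of freedom along chains

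Order $\mathbb R^d$ coordinatewise. The *width* of a finite set is its largest number of pairwise incomparable points. An *isotonic fit* to data $(X_i,Y_i)_{i\in S}$ is any nondecreasing $\hat f:\mathbb R^d\to[0,1]$ minimizing $\sum_{i\in S}(Y_i-\hat f(X_i))^2$. Only its values at the data are determined, and all our results hold for every measurable rule for choosing the others.

We use the standard optimality condition (Robertson et al., 1988, Chapter 1). For every upper set $U$,
$$
\sum_{i\in S:\,X_i\in U}\bigl(Y_i-\hat f(X_i)\bigr)\le0, \tag{1}
$$
with equality for $U=\{\hat f>t\}$ and $U=\{\hat f\ge t\}$. Consequently these two sets maximize
$$
H_t^S(U)=\sum_{i\in S:\,X_i\in U}(Y_i-t)
$$
over upper sets. Moreover, every maximizer attains equality in (1), and its data points have $\hat f\ge t$.

**Paths.** Fix $2n+1$ points $(X_i,Y_i)\in\mathbb R^2\times[0,1]$ whose covariates have width $W$. Let $\Gamma$ be the grid spanned by their coordinates, identified with a rectangle in $\mathbb Z^2$ with lower corner $0$. The *rank* of a grid point is the sum of its coordinates.

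By Dilworth's theorem, the covariates are covered by $W$ maximal chains of $\Gamma$, which we call *paths*. A path has one point of each rank, and its first coordinate increases by $0$ or $1$ at each step. Sorting the $W$ first coordinates at every rank preserves this property. We may therefore take the paths $\Gamma_1,\dots,\Gamma_W$ to be weakly ordered from left to right. Assign each index $i$ to the first path containing $X_i$, and say that $i$ is *on* that path.

**Runs.** Fix $s\in\mathbb R$, $\sigma>0$ and an interval $I\subseteq[s-7\sigma,s-3\sigma]$. Let $\mathcal C_k$ list the indices on path $k$ with $Y_i\in(s,s+\sigma]$, in increasing order of $X_i$, with ties broken in a fixed way. A *stretch* is a set of consecutive elements of one list.

Let $S$ be a uniformly random set of $n$ indices, and let $\hat f$ be an isotonic fit to $S$. A *run* is a nonempty stretch of the form $\{i\in\mathcal C_k:\hat f(X_i)=v\}$ with $v\in I$. Define
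$$
N_L=\#\{i\notin S:\ i\text{ is among the first }L\text{ elements of a run}\}.
$$

**Theorem 1.** *For every integer $L\ge L_0:=\lceil100\log n\rceil$,*
$$
\mathbb E N_L\le C\sqrt{LW}\;n^{2/3}\log^{5/4}n .
$$

**Remark 1.** Call a set of indices *regular* if it contains between $1/4$ and $3/4$ of every stretch of length at least $L_0$. By Hoeffding's inequality for sampling without replacement (Hoeffding, 1963), a uniform set of $n$ or $n+1$ indices is regular with probability at least $1-n^{-5}$. For regular $S$, at most $4N_L/L$ runs have length $L$ or more. Theorem 1 thus bounds the degrees of freedom at each length scale, counting a fitted value once on each path.

### 2.1 Proof of Theorem 1

Inserting an observation near the start of a run enlarges a level set. We bound the number of such enlargements in two ways. Those containing many observations can occur at few levels $t$. Those crossing many paths are rare, because few observations influence any given path.

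*Proof.* Since $N_L\le n+1$, we may assume $LW\le n^{2/3}$. Put $n_k=|\mathcal C_k|$, and call path $k$ *long* if
$$
n_k\ge n_*:=n^{2/3}\sqrt{L/W}.
$$
Note that $n_*\ge Ln^{1/3}$. The other paths contribute at most $Wn_*=\sqrt{LW}\,n^{2/3}$ to $N_L$. Let $N_L'$ be the contribution of the long paths, and let $\mathcal T=[s-7\sigma,s]$.

For an index set $T$, the upper sets of $\Gamma$ maximizing $H_t^T$ are closed under union and intersection, because $H_t^T$ is additive. Let $U_t(T)$ be the smallest one.

Let $t\in\mathcal T$ and $i\in T\cap\mathcal C_k$, so that $0<Y_i-t\le8\sigma$. Write $U=U_t(T)$ and $U'=U_t(T-i)$. Then
$$
H_t^{T-i}(U'\setminus U)\le H_t^T(U'\setminus U)\le0,
$$
so minimality gives $U'\subseteq U$. Define
$$
B_{t,i}=U\setminus U',\qquad \mu_{t,i}=H_t^T(B_{t,i}),\qquad m_{t,i}=\#\{l\in T:X_l\in B_{t,i}\},
$$
and let $\Lambda_{t,i}$ be the number of paths meeting $B_{t,i}$. If $B_{t,i}$ is nonempty, then $H_t^T(B_{t,i})>0\ge H_t^{T-i}(B_{t,i})$. Hence
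$$
X_i\in B_{t,i},\qquad 0<\mu_{t,i}\le Y_i-t\le8\sigma. \tag{2}
$$

For long $k$, call $i\in T\cap\mathcal C_k$ *exposed* at level $t$ if:

- **(E1)** $B_{t,i}\ne\emptyset$;
- **(E2)** $i$ is among the first $L$ elements of $\mathcal C_k$ that lie in $U_t(T)$;
- **(E3)** $\mu_{t,i}\le Y_l-t$ for every $l\in T\cap\mathcal C_k$ with $X_l\in B_{t,i}$.

**Step 1: insertion.** Suppose $i$ is counted by $N_L'$. Put $v=\hat f(X_i)$ and $T=S+i$, and for $t\in[v,s]$ let
$$
\gamma(t)=\max H_t^T-\max H_t^S .
$$
This function is continuous and piecewise linear, with $0\le\gamma(t)\le Y_i-t$. Also $\gamma(v)=Y_i-v$, because $V=\{\hat f\ge v\}$ maximizes $H_v^S$ and contains $X_i$.

For $t>v$, the set $U_t(S)\subseteq\{\hat f>t\}$ omits $X_i$. Therefore $\gamma(t)=\mu_{t,i}$, and $\gamma'(t)=-m_{t,i}$ almost everywhere. It follows that
$$
\int_v^s m_{t,i}\,dt=\gamma(v)-\gamma(s)\ge s-v\ge3\sigma .
$$

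Condition (E1) holds on the initial interval where $\gamma>0$, and the integrand vanishes elsewhere. On that interval (E2) holds as well. Indeed, with $U=U_t(T)$ we have $H_t^T(U\setminus V)\le H_v^S(U\setminus V)\le0$, so $U\subseteq V$. Every predecessor of $i$ in $\mathcal C_k$ that lies in $U$ thus belongs to the run of $i$.

On the same interval, $\kappa(t)=Y_i-t-\gamma(t)$ starts at zero and has derivative $m_{t,i}-1\ge0$. Condition (E3) holds if $m_{t,i}=1$ or if $\gamma(t)\le s-t$. Where it fails, we therefore have $m_{t,i}\le2\kappa'(t)$ and $\kappa(t)<Y_i-s\le\sigma$. These levels contribute at most $2\sigma$ to the integral, leaving at least $\sigma$ from levels at which $i$ is exposed.

The map $(S,i)\mapsto(S+i,i)$ is a bijection, and $\binom{2n+1}{n}=\binom{2n+1}{n+1}$. From now on let $T$ be a uniform set of $n+1$ indices. We have shown that
$$
\sigma\,\mathbb EN_L'\le\mathbb E\int_{\mathcal T}\sum_{i\text{ exposed}}m_{t,i}\,dt. \tag{3}
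$$

**Step 2: a deterministic bound.** Let $\hat f_T$ be an isotonic fit to $T$. Applying (1) to $U_t(T)$ and $U_t(T-i)$ gives
$$
\sum_{l\in T:\,X_l\in B_{t,i}}\bigl(\hat f_T(X_l)-t\bigr)\le\mu_{t,i}\le8\sigma,
$$
and all summands are nonnegative. If $B_{t,i}$ contains at least $m$ points of a set $T_0\subseteq T$, then at least $m/2$ of them have fitted values in $[t,t+16\sigma/m]$. Integrating this count over $t$ yields
$$
\operatorname{Leb}\{t\in\mathcal T:\text{ some }B_{t,i}\text{ contains at least }m\text{ points of }T_0\}\le\frac{32\sigma|T_0|}{m^2}. \tag{4}
$$

We now need the following lemma, proved in Appendix A. It is the only step that uses the left-to-right order of the paths.

**Lemma 2.** *(a) The paths meeting $B_{t,i}$ are consecutive. (b) For every $j$,*
$$
\mathbb E\int_{\mathcal T}\#\{i\text{ exposed}:B_{t,i}\cap\Gamma_j\ne\emptyset\}\,dt\le C\sigma\sqrt{LW\log n}.
$$

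Fix powers of two $m$ and $\lambda$, and consider the exposed pairs $(t,i)$ with $m_{t,i}\in[m,2m)$ and $\Lambda_{t,i}\in[\lambda,2\lambda)$. Divide the paths into consecutive groups of $\lambda$, the last possibly smaller. For a given group, let $T_0$ consist of the elements of $T$ on that group or on the two groups to either side. If $i$ is on the group, then by part (a) all points of $T$ in $B_{t,i}$ belong to $T_0$.

At each level, at most $L\lambda$ indices on the group are exposed. By (4), these pairs contribute at most
$$
\frac{32\sigma|T_0|}{m^2}\cdot L\lambda\cdot\frac{4m^2}{\lambda}=128\,\sigma L|T_0|
$$
to the integral in (5) below. Each element of $T$ belongs to at most five of the sets $T_0$. Summing over groups, $m$ and $\lambda$ gives
$$
\int_{\mathcal T}\sum_{i\text{ exposed}}\frac{m_{t,i}^2}{\Lambda_{t,i}}\,dt\le C\sigma Ln\log^2n. \tag{5}
$$

**Step 3: conclusion.** Summing part (b) over $j$ gives
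$$
\mathbb E\int_{\mathcal T}\sum_{i\text{ exposed}}\Lambda_{t,i}\,dt\le C\sigma W\sqrt{LW\log n}. \tag{6}
$$
By (3), (5), (6) and Cauchy–Schwarz,
$$
\mathbb EN_L'\le Cn^{1/2}(LW)^{3/4}\log^{5/4}n .
$$
The theorem follows because $(LW)^{1/4}\le n^{1/6}$. ∎

## 3 Consequences for calibration

Let $\hat f$ be an isotonic fit to $n$ independent draws from $P$, and let $(X,Y)\sim P$ be a new observation. The ECE is
$$
\Delta(\hat f)=\mathbb E\Bigl[\,\bigl|\mathbb E[Y\mid\hat f(X),\hat f]-\hat f(X)\bigr|\ \Big|\ \hat f\Bigr]
=\sup_{|g|\le1}\mathbb E\bigl[(Y-\hat f(X))\,g(\hat f(X))\mid\hat f\bigr].
$$
Write $w_n$ for the expected width of $\{X_1,\dots,X_n\}$.

**Theorem 3.** *For every distribution $P$ on $\mathbb R^2\times[0,1]$ and every $n\ge2$,*
$$
\mathbb E\Delta(\hat f)\le C\,\frac{\sqrt{w_n}}{n^{1/3}}\,\log^4n .
$$

*Proof.* Draw $2n+1$ observations and train on a uniform subset $S$ of size $n$. Let $g$ attain the supremum above, and put
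$$
\phi_i=(Y_i-\hat f(X_i))\,g(\hat f(X_i)),\qquad \epsilon_i=\mathbf 1\{i\notin S\}-\frac{n+1}{2n+1}.
$$
The equality cases of (1) give $\sum_{i\in S}\phi_i=0$, while $\mathbb E\sum_{i\notin S}\phi_i=(n+1)\mathbb E\Delta(\hat f)$. Hence
$$
\mathbb E\Delta(\hat f)\le\frac2n\,\mathbb E\Bigl|\sum_i\epsilon_i\phi_i\Bigr|. \tag{7}
$$
Condition on the $2n+1$ observations, and let $W$ be their width. By the reflection $(x,y)\mapsto(-x,1-y)$, it suffices to bound the sum over indices with $Y_i>\hat f(X_i)$.

For $y\in(0,1]$ and $\sigma\in\{1,\frac12,\frac14,\dots\}$, let $s_\sigma$ be the multiple of $\sigma$ with $y\in(s_\sigma,s_\sigma+\sigma]$. The intervals
$$
I=(s_{2\sigma}-6\sigma,\ s_\sigma-3\sigma],\qquad \sigma\le\tfrac12,
$$
partition $(-3,y)$. Each depends only on $\sigma$ and $s=s_\sigma$, and lies in $[s-7\sigma,s-3\sigma]$. Thus every index under consideration belongs to a run for exactly one pair $(s,\sigma)$, and then $|\phi_i|\le8\sigma$. Pairs with $\sigma<1/n$ contribute at most $C$ in total.

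Fix another pair. With probability at least $1-n^{-2}$, the set $S$ is regular and every stretch $R$ satisfies
$$
\Bigl|\sum_{i\in R}\epsilon_i\Bigr|+\frac1\sigma\Bigl|\sum_{i\in R}\epsilon_i(Y_i-s)\Bigr|\le C\sqrt{|R|\log n}. \tag{8}
$$
To obtain (8), first include the indices in $S$ independently with probability $n/(2n+1)$, and apply Hoeffding's inequality and a union bound. Then condition on $|S|=n$, which has probability at least $1/(2n+2)$. The exceptional event contributes at most $C\sigma$ to the expectation.

Since $\hat f$ is constant on a run $R$, (8) bounds the run's contribution by $C\sigma\sqrt{|R|\log n}$. By Remark 1, for $L\ge L_0$ the runs with length in $[L,2L)$ contribute at most $C\sigma N_L\sqrt{\log n/L}$.

The runs shorter than $L_0$ contain at most $L_0(W+N_{L_0})$ elements. To see this, note that the elements of $\mathcal C_k$ with fitted value in $I$ form a stretch. Take an element of a short run that is not among the last $L_0$ of this stretch. The $L_0$ elements starting from it include some $i\notin S$, and this $i$ is among the first $L_0$ of its own run. Each such $i$ is used at most $L_0$ times.

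Now sum over $L=L_0,2L_0,4L_0,\dots$ up to $2n+1$ and apply Theorem 1. The pair $(s,\sigma)$ contributes at most $C\sigma\sqrt W\,n^{2/3}\log^{11/4}n$ in expectation. There are $1/\sigma$ values of $s$ for each of $O(\log n)$ values of $\sigma$. Finally, width is subadditive, so $\mathbb E\sqrt W\le\sqrt{2w_n+1}$. Substituting in (7) completes the proof. ∎

**Corollary 4.** *If $X\in\mathbb R^2$ has density at most $M$ with respect to a product of two probability measures, and $Y\in[0,1]$, then*
$$
\mathbb E\Delta(\hat f)\le CM^{1/4}n^{-1/12}\log^4n.
$$

*Proof.* Under a product measure, $k$ independent points form an antichain with probability at most $1/k!$. The sample therefore has width at least $k$ with probability at most $\binom nkM^k/k!\le(e^2Mn/k^2)^k$. Hence $w_n\le C\sqrt{Mn}$. ∎

The dependence on both $n$ and $w_n$ in Theorem 3 is sharp.

**Theorem 5.** *There are constants $c,w_0>0$ with the following property. For all integers $n,w$ with $w_0\le w\le n^{2/3}$, there is a distribution on $\mathbb R^2\times\{0,1\}$, whose covariate support has width $w$, such that*
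$$
\mathbb E\Delta(\hat f)\ge c\,\frac{\sqrt w}{n^{1/3}}.
$$

The construction places an antichain between two heavy atoms. The fit pools the antichain points with high sample means into the upper atom and those with low sample means into the lower one. We choose the means of the atoms to offset this selection effect, so that many biased blocks remain unpooled.

*Proof.* Let $K=\lceil\varepsilon n^{1/3}\rceil$, where $\varepsilon$ is a small constant and $w_0$ is large in terms of $\varepsilon$. Put
$$
\delta=\frac1{6K},\qquad \tau_i=\frac13+i\delta\quad(1\le i\le2K),\qquad t_j=\frac{\tau_{2j-1}+\tau_{2j}}2\quad(1\le j\le K). \tag{9}
$$
Take *anchors* $x_1\prec\dots\prec x_{2K}$ on the diagonal, each with mass $1/(3K)$. Between $x_{2j-1}$ and $x_{2j}$, place an antichain $A_j$ of $w$ points, each with mass $1/(3Kw)$ and response mean $t_j$. Each antichain point receives $\nu=n/(3Kw)\ge1$ observations on average.

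Write $R_x(t)=\sum_{l:X_l=x}(Y_l-t)$, and define
$$
\Psi_{2j}(t)=R_{x_{2j}}(t)+\sum_{z\in A_j}R_z(t)_+,\qquad
\Psi_{2j-1}(t)=R_{x_{2j-1}}(t)-\sum_{z\in A_j}R_z(t)_- .
$$
Among upper sets whose lowest anchor is $x_i$, the maximum of $H_t$ is $\sum_{i'\ge i}\Psi_{i'}(t)$. An upper set with no anchor has value zero.

For $z\in A_j$, let $b_{2j}=\mathbb E[R_z(\tau_{2j})_+]/\nu$ and $b_{2j-1}=\mathbb E[R_z(\tau_{2j-1})_-]/\nu$. Give anchor $i$ the response mean
$$
p_i=\tau_i+(-1)^{i+1}b_i, \tag{10}
$$
so that $\mathbb E\Psi_i(\tau_i)=0$. The variable $R_z(t_j)$ has mean zero, variance in $[2\nu/9,\nu/4]$, and fourth moment at most $4\nu^2$. By Hölder's inequality its mean absolute value lies in $[c\sqrt\nu,\sqrt\nu/2]$. Hence
$$
c\nu^{-1/2}-\delta/2\le b_i\le1/4, \tag{11}
$$
and in particular $p_i\in[1/12,11/12]$.

The function $\mathbb E\Psi_i(t)$ decreases at rate at least $n/(3K)$. Resampling one observation changes $\Psi_i(t)$ by at most $2$, and changes it with probability $O(1/K)$. The Efron–Stein inequality gives $\operatorname{Var}\Psi_i(t)\le Cn/K$.

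Fix $i$ and let $t=\tau_i\pm\delta/2$. By Chebyshev's inequality, the probability that some $\Psi_{i'}(t)$ fails to have the sign of $\tau_{i'}-t$ is at most
$$
\sum_{i'}\frac{CK}{n(\tau_{i'}-t)^2}\le\frac{CK^3}n\le\frac14
$$
for small $\varepsilon$. So with probability at least $1/2$, at both values of $t$, every maximizer contains exactly the anchors with $\tau_{i'}>t$.

On this event $|\hat f(x_i)-\tau_i|<\delta/2$, and no other anchor shares this fitted value. Within the support, the level set of $x_i$ then consists of $x_i$ and part of its own antichain. It contributes at least $(b_i-3\delta/2)/(3K)$ to the ECE. Summing over $i$ gives
$$
\mathbb E\Delta(\hat f)\ge\tfrac13\bigl(c\nu^{-1/2}-2\delta\bigr).
$$
Finally, $\nu^{-1/2}\ge\sqrt{\varepsilon w}\,n^{-1/3}$ and $\delta\sqrt\nu\le(\varepsilon^3w)^{-1/2}$. Taking $w_0$ large proves the theorem. ∎

A uniform sample in three dimensions has width of order $n^{2/3}$, the threshold in Theorem 5. The next result, proved in Appendix B, shows that a bounded density then no longer ensures a polynomial rate.

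**Theorem 6.** *For every $d\ge3$ there are constants $M_d,c_d>0$ with the following property. For all large $n$, there is a distribution on $[0,1]^d\times\{0,1\}$, with covariate density at most $M_d$, such that*
$$
\mathbb E\Delta(\hat f)\ge c_d(\log n)^{-3/2}.
$$

Without planarity, our method still gives a guarantee (Appendix C).

**Proposition 7.** *For covariates in any space with a measurable partial order, and $Y\in[0,1]$,*
$$
\mathbb E\Delta(\hat f)\le Cw_n^{2/3}n^{-1/3}\log^4n .
$$

This bound is vacuous at $w_n\asymp\sqrt n$, so it does not cover the uniform distribution on the square.

### 3.1 Comparison with earlier calibration guarantees

A scalar covariate can be placed on the diagonal, where $w_n=1$. Theorem 3 then gives $n^{-1/3}\log^4n$ in expectation. This improves the exponent $1/6$ of Rossellini et al. (2026) and removes their restriction to binary responses. Van der Laan et al. (2023) and van der Laan and Alaa (2025) obtain the rate $n^{-1/3}$ for a scalar score under bounded-variation assumptions. Allen et al. (2025) and Gavrilopoulos and Ziegel (2026) use in-sample calibration to construct sets containing a calibrated prediction, which is a different guarantee from an ECE bound for the fit itself.

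For multivariate covariates, Han et al. (2019) and Deng and Zhang (2020) prove polynomial estimation rates when the regression function is monotone. The ECE is at most the $L_1$ estimation error, but that error need not vanish under misspecification. We know of no earlier ECE bound for multivariate isotonic regression that allows an arbitrary regression function.

## 4 Discussion

The $O(n^{2/3})$ bound on the number of fitted values holds in the examples of Theorems 5 and 6. That bound alone therefore cannot ensure calibration on a partial order.

The failure can be repaired. Rounding $\hat f$ to a grid of mesh $1/m$ creates in-sample calibration error at most $1/m$, and leaves at most $(m+1)W$ constant stretches on $W$ chains. The arguments for (7) and (8), with Cauchy–Schwarz, bound the expected ECE of the rounded fit by $C/m+C\sqrt{mw_n\log n/n}$. The best $m$ gives $C(w_n\log n/n)^{1/3}$ on any partial order. For a scalar covariate, the unrounded fit already attains this rate up to logarithms. Once the width grows polynomially, it can be polynomially worse.

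Several questions remain. For general partial orders, Proposition 7 and Theorem 5 place the critical width between $n^{1/2}$ and $n^{2/3}$, up to logarithms, and we expect the latter to be correct. We do not claim that the exponent $1/12$ in Corollary 4 is optimal for bounded densities. Finally, our lower bounds use distributions that depend on $n$, and we do not know whether Theorem 6 holds with exactly uniform covariates.

## A Proof of the key lemma

The proof sweeps the plane from left to right, as in the dynamic program of Spouge et al. (2003). The jumps of the map $\psi_{jk}$ below play the role of competition interfaces in last-passage percolation (Ferrari and Pimentel, 2005). We write a sum of influences as a correlation with a martingale, an idea used for monotone Boolean functions by O'Donnell and Servedio (2007).

*Proof of Lemma 2.* Fix $t\in\mathcal T$. For an upper set $U$ of $\Gamma$, define its *height* on path $k$ by $h_k(U)=|\Gamma_k\setminus U|$. A point of $\Gamma_k$ with rank $r$ lies in $U$ exactly when $r\ge h_k(U)$. There are at most $4n+2$ possible heights.

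**The sweep.** Any two adjacent grid points lie weakly on the same side of $\Gamma_k$. Two upper sets with the same height on path $k$ can therefore be spliced: taking one to the left of $\Gamma_k$ and the other to the right gives an upper set.

Let $H^{<k}$ be the part of $H_t^T$ coming from indices on paths $1,\dots,k-1$. Let $V_k(b)$ be the smallest maximizer of $H^{<k}$ among upper sets with $h_k=b$. For $j\le k$, define
$$
\psi_{jk}(b)=h_j(V_k(b)).
$$
This map depends on $T$ only through paths $1,\dots,k-1$, and $\psi_{kk}$ is the identity.

The map $\psi_{jk}$ is nondecreasing. Indeed, for $b<b'$, the union and intersection of $V_k(b)$ and $V_k(b')$ have heights $b$ and $b'$ on path $k$. By additivity both are constrained maximizers, so $V_k(b')\subseteq V_k(b)$.

We also have
$$
h_j(U_t(T))=\psi_{jk}\bigl(h_k(U_t(T))\bigr). \tag{12}
$$
To prove this, put $U=U_t(T)$ and $V=V_k(h_k(U))$. Splicing $V$ on the left with $U$ on the right does not decrease $H_t^T$. So the spliced set is a maximizer, and $H^{<k}(U)=H^{<k}(V)$. Minimality of $U$ gives $U\subseteq V$ on the left of $\Gamma_k$, and minimality of $V$ gives $V\subseteq U$. Thus they agree on $\Gamma_j$.

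Suppose $i$ is on path $k$ and $j<j'\le k$. Deleting $i$ does not change $\psi_{jj'}$. By (12), if $B_{t,i}$ misses $\Gamma_{j'}$, it misses $\Gamma_j$. The mirror argument applies to the right of $k$. This proves (a).

**Detecting pivotal observations.** For (b), fix $j$. By symmetry, it suffices to count indices on long paths $k\ge j$, and sums over $k$ will have this range. Write $r_i$ for the rank of $X_i$.

Choose positive integers $L_k$. For each height $a$, define two stretches:

- $A_k^+(a)$ consists of the first $L_k$ elements $i\in\mathcal C_k$ with $\psi_{jk}(r_i+1)>a$;
- $A_k^-(a)$ consists of the last $L_k$ elements $i\in\mathcal C_k$ with $\psi_{jk}(r_i)<a$.

If fewer elements qualify, take all of them. For $i\in\mathcal C_k$, put
$$
F_i(a)=\mathbf 1\{i\in A_k^+(a)\}-\mathbf 1\{i\in A_k^-(a)\}.
$$

Let $\hat a=h_j(U_t(T))$, and for $i\in T\cap\mathcal C_k$ let $a_i=h_j(U_t(T-i))\ge\hat a$. Call $i$ *pivotal* if $a_i>\hat a$, that is, if $B_{t,i}$ meets $\Gamma_j$. For pivotal $i$, (2) and (12) give
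$$
\hat a\le\psi_{jk}(r_i)\le\psi_{jk}(r_i+1)\le a_i .
$$
Consequently
$$
F_i(\hat a)-F_i(a_i)=\mathbf 1\{i\in A_k^+(\hat a)\}+\mathbf 1\{i\in A_k^-(a_i)\}. \tag{13}
$$
Call a pivotal index *detected* if (13) is positive. Let $\Pi_k$ and $D_k$ be the numbers of pivotal and detected indices on path $k$.

By (12), every $l\in\mathcal C_k$ with $\psi_{jk}(r_l+1)>\hat a$ lies in $U_t(T)$. Likewise, every $l\in\mathcal C_k$ with $\psi_{jk}(r_l)<a_i$ lies outside $U_t(T-i)$. An undetected pivotal index $i$ therefore falls into one of two cases.

1. If $\psi_{jk}(r_i+1)>\hat a$, then $A_k^+(\hat a)$ consists of $L_k$ elements preceding $i$, all lying in $B_{t,i}$.
2. Otherwise $\psi_{jk}(r_i)<a_i$. Then $A_k^-(a_i)$ consists of $L_k$ elements following $i$, all lying in $B_{t,i}$.

**The martingale bound.** We claim that
$$
\mathbb E\sum_kD_k\le C\Bigl(\log n\sum_kL_k\Bigr)^{1/2}+8\sum_k\frac{L_k}{n_k}\,\mathbb E\Pi_k. \tag{14}
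$$
Condition on the part of $T$ outside the lists and on all the counts $q_k=|T\cap\mathcal C_k|$. The sets $T\cap\mathcal C_k$ are then independent and uniform. We may assume that $q_k\le3n_k/4$ on every long path, since the complementary event has probability at most $n^{-5}$.

In the next two displays, $i$ ranges over $T\cap\mathcal C_k$ and $l$ over $\mathcal C_k\setminus T$. The involution $(T,i,l)\mapsto(T-i+l,l,i)$ preserves the set $T-i$ and the map $\psi_{jk}$. Hence
$$
(n_k-q_k)\,\mathbb E\sum_iF_i(a_i)=\mathbb E\sum_{i,l}F_l(a_i)\ge q_k\,\mathbb E\sum_lF_l(\hat a)-2L_k\,\mathbb E\Pi_k .
$$
The inequality holds because $a_i=\hat a$ unless $i$ is pivotal, and $|\sum_lF_l(a)|\le L_k$ for every $a$. Together with (13), this gives
$$
\mathbb ED_k\le\mathbb E\sum_i\bigl(F_i(\hat a)-F_i(a_i)\bigr)\le\mathbb EZ_k(\hat a)+\frac{8L_k}{n_k}\,\mathbb E\Pi_k,
$$
where
$$
Z_k(a)=\frac{n_k}{n_k-q_k}\sum_{i\in\mathcal C_k}F_i(a)\Bigl(\mathbf 1\{i\in T\}-\frac{q_k}{n_k}\Bigr).
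$$

For fixed $a$, the sets $A_k^\pm(a)$ are determined by the paths before $k$. Given those paths, the last sum is a difference of two centered hypergeometric variables. Each has moment generating function at most $e^{\lambda^2L_k/8}$ (Hoeffding, 1963). By Cauchy–Schwarz, the conditional moment generating function of $Z_k(a)$ is at most $e^{8\lambda^2L_k}$.

Iterating over $k$ shows that $\sum_kZ_k(a)$ is sub-Gaussian with variance proxy $16\sum_kL_k$. Taking the maximum over the at most $4n+2$ heights gives
$$
\mathbb E\sum_kZ_k(\hat a)\le\mathbb E\max_a\sum_kZ_k(a)\le C\Bigl(\log n\sum_kL_k\Bigr)^{1/2}.
$$
This proves (14).

**First application.** Take $L_k=\lfloor n_k/16\rfloor\ge L_0$, and suppose $T$ is regular. If path $k$ has an undetected pivotal index $i$, then in either case $B_{t,i}$ contains at least $L_k/4$ points of $T\cap\mathcal C_k$. By (4), this happens on a set of levels of measure at most $C\sigma/n_k$. Thus $\int_{\mathcal T}(\Pi_k-D_k)\,dt\le C\sigma$.

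Write $\Pi=\mathbb E\int_{\mathcal T}\sum_k\Pi_k\,dt$. Irregular sets $T$ contribute at most $\sigma$, here and below. Integrating (14) gives
$$
\Pi\le C\sigma\bigl(\sqrt{n\log n}+W\bigr)+\Pi/2 .
$$
Since $W\le n^{2/3}$, we obtain $\Pi\le C\sigma n^{2/3}$.

**Second application.** Now take $L_k=L$. Since $L/n_*=\sqrt{LW}\,n^{-2/3}$, (14) gives
$$
\mathbb E\int_{\mathcal T}\sum_kD_k\,dt\le C\sigma\sqrt{LW\log n}+\frac{8L}{n_*}\Pi\le C\sigma\sqrt{LW\log n}.
$$
It remains to show that, for regular $T$, at most $4D_k$ indices on path $k$ are both exposed and pivotal. This is clear if they are all detected.

Otherwise let $i$ be exposed, pivotal and undetected. Condition (E2) excludes case 1. Take any $l\in T\cap A_k^-(a_i)$, and put $U'=U_t(T-i)$. Then $X_l\succeq X_i$ and $X_l\in B_{t,i}$. We show that $U_t(T-l)=U'$.

If an upper set $V$ contains $X_l$, then (E3) gives
$$
H_t^{T-l}(V)\le\max H_t^T-\mu_{t,i}=H_t^T(U').
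$$
If $V$ omits $X_l$, it also omits $X_i$, so
$$
H_t^{T-l}(V)=H_t^{T-i}(V)\le H_t^{T-i}(U')=H_t^T(U').
$$
Since $U'$ omits $X_l$, it maximizes $H_t^{T-l}$. It is the smallest maximizer, because $H_t^{T-l}$ and $H_t^{T-i}$ agree on its subsets.

Hence $a_l=a_i$, and $l$ is pivotal and detected. By regularity, $D_k\ge L/4$. At most $L$ indices on path $k$ are exposed, which completes the proof. ∎

## B Proof of Theorem 6

We spread each anchor of Theorem 5 over a $(d-1)$-dimensional sheet. The task is to show that the fit remains constant on each sheet. In a patch of side $\ell$, the noise has order $\ell^{(d-1)/2}$, while the number of connections to the rest of the sheet has order $\ell^{d-2}$. This comparison, familiar from Imry and Ma (1975), explains the condition $d\ge3$. We make it rigorous with a dyadic transport in the spirit of Ajtai et al. (1984). Constants in this appendix may depend on $d$.

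**Construction.** Let $A$ be a large constant. Choose a power of two $K$ such that
$$
\nu:=\frac n{3K^d}\in[A\log^3n,\ 2^dA\log^3n),
$$
and define $\delta,\tau_i,t_j$ by (9). For a *column* $u\in\{1,\dots,K\}^{d-1}$ and a *tier* $h\in\{1,\dots,5K\}$, let
$$
Q(u,h)=\Bigl(u_1,\dots,u_{d-1},-\sum_ru_r\Bigr)+2h(1,\dots,1)+[0,1)^d .
$$
These cubes have three properties:

- Points in different cubes of one tier are incomparable.
- No point dominates a point of a higher tier.
- If $h<h'$ and $u,u'$ are equal or lattice neighbors, all of $Q(u,h)$ lies below all of $Q(u',h')$.

Divide the tiers into $K$ consecutive groups of five. In group $j$, the first two tiers form anchor $2j-1$, the third is *neutral*, and the last two form anchor $2j$. A neutral cube has mass $\nu/n$ and Bernoulli$(t_j)$ responses. In anchor $i$, each lower cube has mass $p_i\nu/n$ and response $1$, and each upper cube has mass $(1-p_i)\nu/n$ and response $0$.

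Covariates are uniform within cubes. The support fits in a cube of side $CK$, so after rescaling to $[0,1]^d$ the density is at most a constant $M_d$.

To choose $p_i$, temporarily let the sample size be Poisson with mean $n$. In each neutral cube, let $\hat g$ be the isotonic fit to that cube alone. For $i\in\{2j-1,2j\}$, define
$$
\eta_{i,u}(t)=\sum_{\text{anchor}}(Y-t)+
\begin{cases}
\ \ \sum_{\text{neutral}}(\hat g-t)_+,&i=2j,\\
-\sum_{\text{neutral}}(t-\hat g)_+,&i=2j-1.
\end{cases}
$$
The sums run over the observations in column $u$ of anchor $i$ and of neutral tier $j$, respectively. By (1), the second term is the maximum of $H_t$ over upper subsets of the neutral cube in the even case. In the odd case it is the minimum over lower subsets.

Let $b_i$ be the expected absolute value of this term at $t=\tau_i$, divided by $\nu$, and define $p_i$ by (10). Then $\mathbb E\eta_{i,u}(\tau_i)=0$. The bounds (11) still hold. For the lower bound, compare with the empty set and the whole cube. For the upper bound, $b_{2j}\le t_j(1-\tau_{2j})\le1/4$ and $b_{2j-1}\le(1-t_j)\tau_{2j-1}\le1/4$.

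**Concentration.** With probability at least $1-n^{-2}$, every cube contains between $\nu/24$ and $2\nu$ observations, and
$$
\Bigl|\frac1{|D|}\sum_{u\in D}\eta_{i,u}(\tau_i)\Bigr|\le\frac{C\sqrt{\nu\log n}}{\ell^{(d-1)/2}}\le\frac{C\sqrt{\nu\log n}}{\ell} \tag{15}
$$
for every $i$ and every dyadic box $D$ of columns with side $\ell$. Here $C$ does not depend on $A$.

Indeed, the sum depends on a Poisson number of observations with mean $2\nu|D|$, and changes by at most $1$ when one is added. Given their number, apply McDiarmid's inequality. The conditional mean is $1$-Lipschitz in that number, so a Poisson tail bound and a union bound finish the argument.

Conditioning on sample size $n$ multiplies the failure probability by $O(\sqrt n)$. We return to sample size $n$ and work on this good event.

The function $\sum_u\eta_{i,u}(t)$ decreases at rate at least $\nu K^{d-1}/12$. Its root $v_i$ therefore satisfies
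$$
|v_i-\tau_i|\le\frac CK\sqrt{\frac{\log n}{\nu}}<\frac\delta2 .
$$
In particular, $v_1<\dots<v_{2K}$. Each $\eta_{i,u}$ is $6\nu$-Lipschitz, so the last bound in (15) also holds at $v_i$, with a larger constant.

**A flow between columns.** A function on a lattice box of side $\ell$, with sum zero and absolute value at most $\alpha$, is the divergence of an edge flow bounded by $2\ell\alpha$. To construct the flow, average out one coordinate at a time, using partial sums along the lines in that direction.

Let $\bar\eta_\ell$ be the average of $u\mapsto\eta_{i,u}(v_i)$ over dyadic boxes of side $\ell$. Then $\bar\eta_K=0$. Apply the preceding observation to each $\bar\eta_\ell-\bar\eta_{2\ell}$, on the boxes of side $2\ell$, and add the flows. By (15), we obtain an antisymmetric flow $\varphi$ between neighboring columns with
$$
\sum_{u'}\varphi(u,u')=\eta_{i,u}(v_i),\qquad |\varphi|\le C\sqrt\nu\,\log^{3/2}n\le C\nu/\sqrt A. \tag{16}
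$$

**Identification of the fit.** Let $\theta$ equal $v_i$ on the observations of anchor $i$. On neutral tier $j$, let it equal $\hat g$ clipped to $[v_{2j-1},v_{2j}]$. This vector is monotone. It is the isotonic fit provided that $\langle Y-\theta,\theta\rangle=0$ and $\langle Y-\theta,\phi\rangle\le0$ for every monotone vector $\phi$.

On a neutral cube, write $Y-\theta=(Y-\hat g)+(\hat g-\theta)$. The first part satisfies both conditions, because $\theta$ is a function of $\hat g$ there. Assign the positive part of $\hat g-\theta$ to the anchor above and its negative part to the anchor below.

Together with the anchor's own residuals, this gives a signed mass for anchor $i$ that is supported where $\theta=v_i$. Its total in column $u$ is $\eta_{i,u}(v_i)$, so its overall total is zero. It is therefore orthogonal to $\theta$.

All positive mass in a column lies below all negative mass in the same or a neighboring column. Each column has positive mass at least $(1-v_i)\nu/24\ge\nu/96$. For large $A$, (16) allows us to send $\varphi(u,u')_+$ from column $u$ to each neighbor $u'$, and the rest of its positive mass to column $u$ itself. Each column then receives exactly its negative mass.

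This transport moves mass only upward, so the signed mass has nonpositive inner product with every monotone $\phi$. Hence $\theta$ is the isotonic fit.

**The calibration error.** Let $\mathcal B$ be the set of support points that do not lie between two observations of their own cube. Using $e^{-z}\le z^{-3/4}$,
$$
\mathbb E P(\mathcal B)\le2\int_{[0,1]^d}e^{-\nu x_1\cdots x_d/12}\,dx\le C\nu^{-3/4}.
$$
Outside $\mathcal B$, every isotonic fit equals $v_i$ on anchor $i$, and is within $\delta$ of $t_j$ on neutral tier $j$.

In the variational formula for $\Delta$, take $g(v_i)=(-1)^{i+1}$ and $g=0$ elsewhere. Anchor $i$ has mass $1/(3K)$ and response mean $p_i$. On the good event, (10) gives
$$
\Delta(\hat f)\ge\tfrac23\min_ib_i-\delta-2P(\mathcal B).
$$
Both $\delta$ and $\nu^{-3/4}$ are $o(\nu^{-1/2})$. By (11), $\mathbb E\Delta(\hat f)\ge c\nu^{-1/2}\ge c_d(\log n)^{-3/2}$. ∎

## C Proof of Proposition 7

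Replace $\Gamma$ by the set of distinct covariate values, partitioned into $W$ chains $\Gamma_k$. Define rank as position within the chain, starting from zero. Let $L_0\le L\le2n+1$, and call a chain long if $n_k\ge16L$. The other chains contribute at most $16LW$ to $N_L$.

The proofs of (3) and (4) are unchanged. At most $LW$ indices are exposed at each level, so (4) with $T_0=T$ gives
$$
\int_{\mathcal T}\sum_{i\text{ exposed}}m_{t,i}^2\,dt\le C\sigma LWn\log n .
$$

In Appendix A, use only the single chain $k=j$. Then $\psi_{kk}$ is the identity and no splicing is needed. The first application gives $\mathbb E\int_{\mathcal T}\Pi_k\,dt\le C\sigma\sqrt{n_k\log n}$, and the second gives $\mathbb E\int_{\mathcal T}D_k\,dt\le C\sigma\sqrt{L\log n}$. Every exposed index is pivotal for its own chain, so
$$
\mathbb E\int_{\mathcal T}\#\{i\text{ exposed}\}\,dt\le C\sigma W\sqrt{L\log n}.
$$

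Cauchy–Schwarz now yields $\mathbb EN_L\le CWL^{3/4}n^{1/2}\log n$. Combining this with $N_L\le n+1$, through $\min(a,b)\le a^{2/3}b^{1/3}$, gives
$$
\mathbb EN_L\le CW^{2/3}L^{1/2}n^{2/3}\log n .
$$
The proof of Theorem 3 then applies with $W^{2/3}$ in place of $\sqrt W$. ∎
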